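# Optimal Multi-group Learning with a Single Decision List

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-group learning, one predictor has to compete with the best benchmark hypothesis on each of many subpopulations. Deng and Hsu (2024) showed that a deterministic decision tree can do this at a near-optimal rate when the groups form a hierarchy. We remove the hierarchy assumption and make the rate optimal. For arbitrarily overlapping groups and any bounded loss, our algorithm returns one deterministic decision list. With probability $1-\delta$, its excess risk on every group $g$, of mass $p_g$ and with $n_g$ examples, is

$$
O\left(\sqrt{\frac{d_{\mathcal H}+\min\{\log|\mathcal G|,\ d_{\mathcal G}\log(e/p_g)\}+\log(1/\delta)}{n_g}}\right).
$$

Here $d_{\mathcal H}$ and $d_{\mathcal G}$ are the dimensions of the hypothesis and group classes. A lower bound matches this up to a universal constant at every group size. The same list attains fast rates on groups with little noise. The results are statistical: the algorithm is not computationally efficient.

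## 1 Introduction

A small average loss says little about a subpopulation that contributes little to the average. This matters when the subpopulation is a demographic group (Kearns et al., 2018) or a rare form of a disease (Oakden-Rayner et al., 2020). Training one model per subpopulation does not resolve the difficulty, since an individual may belong to several subpopulations whose models disagree.

*Multi-group agnostic learning* (Rothblum and Yona, 2021) asks for one predictor that is nearly as good, on each group in a collection $\mathcal G$, as the best hypothesis in $\mathcal H$ for that group. Tosh and Hsu (2022) gave two solutions. Their Prepend algorithm returns a decision list, which is deterministic and easy to read, but it converges at a cube-root rate. Their second algorithm converges at the square-root rate, but it returns a randomized ensemble. They asked whether a simple predictor can have the better rate. Deng and Hsu (2024) showed that it can if any two groups are nested or disjoint. That condition already fails when the groups are "women" and "people over sixty."

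This paper makes two contributions. First, we show that a decision list attains the square-root rate whatever the overlaps between groups. Second, we determine the minimax group-wise excess risk for VC classes up to a universal constant, and show that the same list attains it. In the worst case, insisting on a decision list therefore costs only a constant factor.

### 1.1 Summary of Results

We analyze two algorithms. The first (Section 3.1) draws a list from a Gibbs distribution. It already converges at rate $n^{-1/2}$ with a short list, but its bound is loose on small groups. The main algorithm, MGL-List (Section 3.2), draws a sequence of lists at decreasing temperatures and returns the last. Theorem 3.2 proves the bound in the abstract for it.

The table compares this with earlier bounds. It omits constants and $\delta$, and $p_{\min}$ is the smallest group mass.

| Work | Classes | Predictor | Excess risk on $g$ |
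|---|---|---|---|
| Tosh and Hsu (2022) | finite | randomized ensemble | $\sqrt{\log(\lvert\mathcal G\rvert\lvert\mathcal H\rvert)/n_g}$ |
| Tosh and Hsu (2022) | finite | decision list | $\sqrt[3]{\log(\lvert\mathcal G\rvert\lvert\mathcal H\rvert)/(p_{\min}n_g)}$ |
| Deng and Hsu (2024) | hierarchical $\mathcal G$ | decision tree | $\sqrt{d_{\mathcal H}\log(\lvert\mathcal G\rvert n)/n_g}$ |
| Zhang et al. (2026) | finite | decision list | $\widetilde O(n^{-2/5})\cdot n/n_g$ |
| Okoroafor (2026) | VC, binary labels | rounded ensemble | $\widetilde O\big(\sqrt{(d_{\mathcal G}+d_{\mathcal H})/n}\big)/p_g$ |
| **Theorem 3.2** | VC | decision list | $\sqrt{(d_{\mathcal H}+\min\{\log\lvert\mathcal G\rvert,d_{\mathcal G}\log(e/p_g)\})/n_g}$ |

Theorem 3.2 also improves the hierarchical case. There the list is a tree of the kind used by Deng and Hsu, and the product $d_{\mathcal H}\log(|\mathcal G|n/\delta)$ in their bound becomes the sum $d_{\mathcal H}+\log\min\{|\mathcal G|,1/p_g\}+\log(1/\delta)$. For excess risk weighted by group mass, it gives sample complexity $O((d_{\mathcal G}+d_{\mathcal H}+\log(1/\delta))/\varepsilon^2)$. This closes the polylogarithmic gap between the upper and lower bounds of Okoroafor (2026).

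Theorem 3.4 gives fast rates for the same list. Theorem 4.1 shows that each term in Theorem 3.2 is necessary, even for randomized predictors.

We do not improve on running time. The algorithms of Deng and Hsu and of Okoroafor are efficient given suitable ERM oracles, whereas ours sum over all lists. Ours also use random bits in training, though the returned predictor uses none.

### 1.2 Related Work

**Multi-group learning.** Randomized predictors with square-root rates come from sleeping experts (Blum and Lykouris, 2020; Tosh and Hsu, 2022) or from calibration (Balakrishnan et al., 2025). Ardeshir et al. (2026) and Bergam et al. (2026) obtain sharper bounds under group-realizability, the latter through one-inclusion graphs. Sun et al. (2026) prove fast rates for a randomized predictor under a group-wise Bernstein condition, with an extension to VC classes. They also show that the $\sqrt{\log|\mathcal G|}$ dependence is necessary. To our knowledge, no earlier agnostic bound holding simultaneously over a VC class of groups was tight up to constants.

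**Deterministic predictors.** Lists of group–hypothesis pairs, and the use of prepending to compare a list with a hypothesis on a group, are due to Tosh and Hsu (2022) and Globus-Harris et al. (2022). The closest work to ours is that of Zhang et al. (2026), who stabilize Prepend using differential privacy and reach rate $n^{-2/5}$. Their privacy cost grows with the number of updates. We avoid this by sampling whole lists. Noarov and Roth (2026) derandomize multicalibrated predictors by rounding on the cells of a partition. Okoroafor (2026) adapts this to multi-group learning. The resulting predictors store an ensemble and a partition.

**Stability and chaining.** Our first algorithm is an instance of the exponential mechanism (McSherry and Talwar, 2007). That privacy implies generalization is due to Dwork et al. (2015), and Lemma A.1 is a localized form of their conditioning argument. Gibbs distributions with several temperatures were connected to chaining by Asadi and Abbe (2019); see also Audibert and Bousquet (2007). Our penalty between levels plays a role similar to second-order corrections for multiple learning rates in online learning (Gaillard et al., 2014). Building covers from a separate sample is familiar from semi-private learning (Alon et al., 2019). What we add is an argument that these distributions produce lists which are *locally* optimal at all scales, at a cost governed by one rule rather than by the whole list.

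## 2 Problem Setup

### 2.1 Setting and notation

We observe $n$ i.i.d. examples $z=(x,y)$ from a distribution $P$ on $\mathcal X\times\mathcal Y$. A predictor $f$ maps $\mathcal X$ to an arbitrary decision space and has loss $\ell_f(z)=\ell(f(x),y)\in[0,1]$. For a function $\phi$ and a sample $S$, write

$$
P\phi=\mathbb E_{z\sim P}\,\phi(z),\qquad S\phi=\sum_{z\in S}\phi(z).
$$

Note that $S\phi$ is a sum, not an average.

We identify a group $g\subseteq\mathcal X$ with its indicator. Its mass is $p_g=Pg$, and $n_g$ is the number of the $n$ examples that fall in it. All guarantees concern groups with $p_g>0$.

Let $d_{\mathcal G}\ge1$ bound the VC dimension of $\mathcal G$. Let $d_{\mathcal H}\ge1$ bound the VC dimension of the sets

$$
A_h=\{(z,t):0\le t<\ell_h(z)\},\qquad h\in\mathcal H,
$$

which is the pseudo-dimension of the loss class. For binary-valued $\mathcal H$ and any loss, this is at most the VC dimension of $\mathcal H$, because the values of $h$ determine the trace of $A_h$. For finite $\mathcal H$ it is at most $\log_2|\mathcal H|$. For a class $\mathcal A$ with dimension bound $d_{\mathcal A}$, put

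$$
\Psi_{\mathcal A}(t)=\min\{\log(e|\mathcal A|),\ d_{\mathcal A}\log(e+t)\}.
$$

Throughout, $\delta\in(0,1/2]$, and $C,c$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions on infinite classes.

### 2.2 Background on multi-group agnostic learning

The conditional risk, the benchmark risk and the excess risk on $g$ are

$$
L(f\mid g)=\frac{P(g\ell_f)}{p_g},\qquad L_g^*=\inf_{h\in\mathcal H}L(h\mid g),\qquad \mathcal E_g(f)=L(f\mid g)-L_g^*.
$$

The goal is to bound $\mathcal E_g(f)$ for all $g\in\mathcal G$ on a single event of probability $1-\delta$. Probabilities include the learner's random bits. If one group were named in advance, the optimal worst-case rate would be $\sqrt{(d_{\mathcal H}+\log(1/\delta))/n_g}$. The question is how much more it costs to serve all groups at once.

### 2.3 Decision lists and hierarchical group structure

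A *rule* is a pair $r=(g,h)\in\mathcal G\times\mathcal H$. A *decision list* $f$ is a finite sequence of rules, with repetitions allowed, and $|f|$ is its length. On input $x$ it uses the hypothesis of the first rule whose group contains $x$. If there is no such rule, it uses a fixed default $h_0\in\mathcal H$.

Let $r\triangleright f$ be the list $f$ with $r$ prepended. The *gain* of $r=(g,h)$ over $f$ is

$$
q_{f,r}=\ell_f-\ell_{r\triangleright f}=g\cdot(\ell_f-\ell_h),\qquad\text{so}\qquad Pq_{f,r}=p_g\big(L(f\mid g)-L(h\mid g)\big).\tag{1}
$$

A list therefore solves the multi-group problem exactly when no rule has a large expected gain over it.

For rules $r=(g,h)$ and $r'=(g',h')$, define the function

$$
\rho(r,r')=|g-g'|+gg'\,|\ell_h-\ell_{h'}|.
$$

It takes values in $[0,1]$. Pointwise, it satisfies the triangle inequality and

$$
|q_{f,r}-q_{f,r'}|\le\rho(r,r').\tag{2}
$$

The collection $\mathcal G$ is *hierarchical* if any two groups are nested or disjoint. We may then take $d_{\mathcal G}=2$, since three points $a,b,c$ cannot have both $\{a,b\}$ and $\{b,c\}$ as traces. For a finite hierarchy containing $\mathcal X$, the tree predictors of Deng and Hsu place a hypothesis at each group and use the smallest group containing $x$. Every list can be written in this form: place at $g$ the hypothesis of the first rule whose group contains $g$, or $h_0$ if there is none.

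## 3 Algorithms for learning overlapping groups

We begin with a one-temperature algorithm that isolates the main idea, and then give the algorithm with the optimal rate. Proofs are in Appendices A–D.

### 3.1 Algorithm: Gibbs List

**Theorem 3.1.** *Let $\mathcal G$ and $\mathcal H$ be finite. Put $\lambda=\log(6|\mathcal G||\mathcal H|/\delta)$ and $\eta=\sqrt{\lambda/n}$, and suppose $\eta\le2^{-7}$. Given a sample $S$ of size $n$, draw a list $f$ with probability proportional to*

$$
\exp(-2\lambda|f|-\eta S\ell_f).
$$

*With probability at least $1-\delta$, we have $|f|\le\lceil1/\eta\rceil$ and $\mathcal E_g(f)\le16\eta/p_g$ for all $g\in\mathcal G$.*

The sampled list may be far from the best list. It is nevertheless hard to improve by one rule. If prepending $r$ lowers the empirical loss of $f$ substantially, then $r\triangleright f$ is much more probable than $f$. Prepending is injective and probabilities sum to one, so such lists $f$ have small total probability. The draw is also stable under a change of one example, so empirical gains are close to expected gains. Neither step counts the lists.

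### 3.2 Algorithm: Multi-group List

Theorem 3.1 scales as $1/p_g$ rather than $1/\sqrt{p_g}$, because one temperature cannot suit groups of all sizes. MGL-List corrects this and also handles infinite classes.

**Theorem 3.2 (Main theorem).** *Let $\mathcal G$ be any collection of groups with $d_{\mathcal G}<\infty$, let $d_{\mathcal H}<\infty$, and let $n\ge3$. Put*

$$
\Lambda_g=d_{\mathcal H}+\Psi_{\mathcal G}(1/p_g)+\log(1/\delta).
$$

*For every $P$, with probability at least $1-\delta$, the decision list $f$ returned by Algorithm 1 satisfies*

$$
\mathcal E_g(f)\le C\sqrt{\frac{\Lambda_g}{\max\{n_g,\,np_g\}}}\qquad\text{for all }g\in\mathcal G.
$$

Section 2.3 and the inequality $p\log(e+1/p)\le2$ for $p\in(0,1]$ give two consequences.

**Corollary 3.3.** *On the same event:*

*(a) If $\mathcal G$ is hierarchical, then for all $g$,*

$$
\mathcal E_g(f)\le C\sqrt{\frac{d_{\mathcal H}+\log\min\{|\mathcal G|,1/p_g\}+\log(1/\delta)}{n_g}}.
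$$

*(b) For any $\mathcal G$,*

$$
\sup_{g\in\mathcal G}\ p_g\,\mathcal E_g(f)\le C\sqrt{\frac{d_{\mathcal G}+d_{\mathcal H}+\log(1/\delta)}{n}}.
$$

The list does better on groups where the benchmark is accurate or the noise is low.

**Theorem 3.4.** *In the setting of Theorem 3.2, let $\Gamma=\Psi_{\mathcal G}(n)+\Psi_{\mathcal H}(n)+\log(1/\delta)$. For finite classes, $\Gamma\le2+\log(|\mathcal G||\mathcal H|/\delta)$. With probability at least $1-\delta$, the following hold for all $g\in\mathcal G$.*

*(a) We have*

$$
\mathcal E_g(f)\le C\sqrt{\frac{L_g^*\,\Gamma}{np_g}}+\frac{C\,\Gamma}{np_g}.
$$

*(b) Suppose $h_g\in\mathcal H$ attains $L_g^*$. Suppose also that there are $B_g\ge1$ and $\beta_g\in(0,1]$ such that every list $f'$ with $\mathcal E_g(f')>0$ satisfies $\mathbb E[\,|\ell_{f'}-\ell_{h_g}|\mid g\,]\le B_g\,\mathcal E_g(f')^{\beta_g}$. Then*

$$
\mathcal E_g(f)\le C\left(\frac{B_g\Gamma}{np_g}\right)^{1/(2-\beta_g)}.
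$$

For example, in binary classification with zero-one loss, the condition in (b) holds with $\beta_g=1$ if $h_g$ is Bayes optimal on $g$ and $|2\Pr[y=1\mid x]-1|\ge1/B_g$ there.

The algorithm uses one subroutine. Given an indexed class of sets $\mathcal A$ and $m\ge0$ points, let $\mathcal A_i$ be a smallest subclass such that every set in $\mathcal A$ differs from some member of $\mathcal A_i$ on at most $2^{-i}m$ of the points. The *cover prior* is

$$
\tfrac12\,\mathrm{Unif}(\mathcal A)+\sum_{i\ge0}2^{-i-2}\,\mathrm{Unif}(\mathcal A_i),
$$

where the first term is omitted if $\mathcal A$ is infinite. It has countable support and total mass at most one.

---

**Algorithm 1: MGL-List**

1. Split off three disjoint samples $S_1,S_2,S$, each of size $N=\lfloor n/3\rfloor$.

2. Let $v$ be the cover prior of $\mathcal G$ on the inputs of $S_1$. Attach an independent $t\sim\mathrm{Unif}[0,1]$ to each $z\in S_2$. For each $g$ with $v(g)>0$, let $v_g$ be the cover prior of $(A_h)_{h\in\mathcal H}$ on those pairs $(z,t)$ with $x\in g$. Set $w(g,h)=\frac12v(g)v_g(h)$.

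3. Let $\mathcal R$ be the set of rules with $w(r)>0$. From here on, lists are over $\mathcal R$. Give $f=(r_1,\dots,r_m)$ the weight $\mu(f)=\prod_iw(r_i)$. Set $K=\lceil\log_2N\rceil+2$ and $\eta_k=2^{k-K-7}$ for $1\le k\le K$.

4. Set $F_K(f)=S\ell_f$. For $k=K,\dots,1$ and all lists $u,f$, define
$$
U_k(u,f)=F_k(f)+60\,\eta_k\,S|\ell_f-\ell_u|,\qquad
F_{k-1}(u)=-\frac1{\eta_k}\log\sum_f\mu(f)\,e^{-\eta_kU_k(u,f)}.
$$

5. Let $f_0$ be the empty list. For $k=1,\dots,K$, draw $f_k\sim\pi_k(\cdot\mid f_{k-1})$, where
$$
\pi_k(f\mid u)=\mu(f)\,e^{-\eta_k(U_k(u,f)-F_{k-1}(u))}.
$$

6. Return $f_K$.

---

Since $\sum_rw(r)\le1/2$, we have $1\le\sum_f\mu(f)\le2$, and all these quantities are finite. The algorithm does not need to know $\delta$, the dimensions, the group masses or the noise parameters.

A group $g$ is served mainly by the level with $\eta_k\approx\sqrt{\Lambda_g/(Np_g)}$. Later levels are colder and fit smaller groups. The danger is that their overfitting accumulates inside a large group. The penalty in step 4 prevents this. Level $k$ is charged in proportion to $\eta_k$ for the changes it makes, and stability limits its overfitting on those changes to a comparable amount.

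The key lemma extends the injectivity argument of Section 3.1 to each level.

**Lemma 3.5.** *Fix $S$, a level $k$, lists $u,u'$ and a rule $r\in\mathcal R$. Draw $f\sim\pi_k(\cdot\mid u)$ and put*

$$
X=\big[U_k(u,f)-F_{k-1}(u)\big]-\big[U_k(u',r\triangleright f)-F_{k-1}(u')\big].
$$

*Then $\mathbb E\,e^{\eta_kX}\le1/w(r)$.*

Summing over levels gives the following guarantee. The prepended rule may change from one level to the next.

**Theorem 3.6 (Correctness of MGL-List).** *Fix a countable set of rules $\mathcal R$, positive weights $w$ of total mass at most $1/2$, and a function $\kappa:\mathcal R\to\mathbb R$. Run steps 3–6 on $N$ i.i.d. examples $S$. With probability at least $1-\delta$, for every $a\in\{1,\dots,K\}$ and all $r_a,\dots,r_K\in\mathcal R$, the gain $q=q_{f_K,r_K}$ satisfies*

$$
Pq\le144\,\eta_aP|q|+C\sum_{k=a+1}^K\eta_k\,P\rho(r_{k-1},r_k)+C\sum_{k=a}^K\frac{\log\frac1{\delta w(r_k)}+|k-\kappa(r_k)|}{\eta_kN}.
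$$

The function $\kappa$ appears only in the analysis and may depend on $P$. It names the level near which a rule will be used, which avoids a $\log\log n$ cost for the number of levels. To prove Theorem 3.2, we take $r_a,r_{a+1},\dots$ to be increasingly fine approximations of a target rule. Both sums then decay geometrically, so no $\log n$ factor appears.

Only $f_K$ is kept after training, and each prediction can be traced to one group and one benchmark hypothesis. Deleting later occurrences of a group leaves at most $|\mathcal G|$ rules. The list is also of moderate length when $\mathcal G$ is infinite. Indeed, $0\le U_K\le2N$ gives $\pi_K(f\mid u)\le\mu(f)e^{N/64}$, so $\Pr[|f_K|>n]\le2^{-n}e^{N/64}\le2^{-n/2}$.

## 4 Lower bound

The next theorem applies to all learners, including those that return randomized predictors. Its proof, in Appendix E, is a standard Bayesian testing argument.

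**Theorem 4.1.** *Let $d_{\mathcal G},d_{\mathcal H},M,n$ be positive integers, let $p=1/M$, and let $\delta\le1/200$. Consider binary labels and zero-one loss. There are finite classes $\mathcal G,\mathcal H$ of VC dimensions at most $d_{\mathcal G},d_{\mathcal H}$, with $\log|\mathcal G|\le d_{\mathcal G}\log(e/p)$, that have the following property. For every learner there is a distribution under which, with probability at least $\delta$, some $g\in\mathcal G$ with $p/64\le p_g\le p$ has*

$$
\mathcal E_g(f)\ge c\min\left\{1,\sqrt{\frac{d_{\mathcal H}+d_{\mathcal G}\log(e/p)+\log(1/\delta)}{np}}\right\}.
$$

*If $d_{\mathcal G}=1$, the groups are disjoint.*

Thus both alternatives in $\Psi_{\mathcal G}(1/p_g)$ are tight in the worst case. The term $\log(1/p_g)$ is needed even for hierarchies.

## 5 Conclusion

A single decision list attains the minimax group-wise excess risk up to a universal constant, for all group sizes at once and with no restriction on how groups overlap. This answers the statistical part of the question of Tosh and Hsu, and it strengthens the main theorem of Deng and Hsu in both scope and rate. Whether such a list can be found in polynomial time, or with polynomially many ERM calls, remains open.

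## A Technical Lemmas

Let $O$ be a random element of a countable set, computed from a sample $S$. Call $O$ *$\varepsilon$-stable* if replacing one example changes each probability $\Pr[O=o\mid S]$ by a factor of at most $e^\varepsilon$. This is pure differential privacy.

**Lemma A.1.** *Let $S\sim P^N$, let $0<\eta\le2^{-7}$, and let $O$ be $8\eta$-stable. Let $\phi$ be a function determined by $O$, with $|\phi|\le2$. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$,*

$$
NP\phi\le S\phi+12\eta\,S|\phi|+\lambda/\eta.
$$

*Proof.* Condition on $O=o$, which fixes $\phi$. Let $Q$ be the conditional law of $z_i$ given also $z_1,\dots,z_{i-1}$. By Bayes' rule,

$$
\frac{dQ}{dP}(z)=\frac{\Pr[O=o\mid z_1,\dots,z_{i-1},z_i=z]}{\Pr[O=o\mid z_1,\dots,z_{i-1}]}\in[e^{-8\eta},e^{8\eta}].
$$

Since $e^{8\eta}-1\le9\eta$, it follows that $P\phi\le Q\phi+9\eta Q|\phi|$.

Put $\xi=\eta\phi+9\eta^2|\phi|$. Then $Q\xi\ge\eta P\phi$, $|\xi|\le1/2$ and $\xi^2\le3\eta^2|\phi|$. The inequality $e^{-t-t^2}\le1-t$ for $|t|\le1/2$ gives

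$$
Q\,e^{-\eta\phi-12\eta^2|\phi|}\le Q\,e^{-\xi-\xi^2}\le1-Q\xi\le e^{-\eta P\phi}.
$$

Applying this for $i=N,\dots,1$ yields

$$
\mathbb E\big[\exp(\eta NP\phi-\eta S\phi-12\eta^2S|\phi|)\mid O=o\big]\le1.
$$

Average over $o$ and use Markov's inequality. ∎

We use two classical facts about a class of sets $\mathcal A$ of VC dimension at most $d$, with growth function $\Pi_{\mathcal A}$.

- **Covering** (Haussler, 1995). For every probability measure $Q$ and $s\in(0,1]$, the class $\mathcal A$ contains an $s$-cover for the distance $Q(A\triangle A')$ of size at most $e(d+1)(2e/s)^d$.

- **Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $Q_m$ be the empirical measure of $m$ i.i.d. draws from $Q$, and let $\tau=(\log\Pi_{\mathcal A}(2m)+\log(4/\delta))/m$. With probability at least $1-\delta$, all $A\in\mathcal A$ satisfy $QA-Q_mA\le2\sqrt{\tau\,QA}$, and hence $QA\le2Q_mA+4\tau$. The same statement holds with $Q$ and $Q_m$ exchanged.

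By Sauer's lemma and the bound $\Pi_{\mathcal A}\le|\mathcal A|$, we have $\log\Pi_{\mathcal A}(2m)\le C\Psi_{\mathcal A}(m/d)$.

**Lemma A.2.** *Let $v$ be the cover prior of $\mathcal A$ on $m\ge1$ i.i.d. draws from $Q$. With probability at least $1-\delta$, for all $A\in\mathcal A$ and $s\in(0,1]$ there is $A'\in\mathcal A$ with*

$$
\log\frac1{v(A')}\le C\Psi_{\mathcal A}(1/s),\qquad Q(A\triangle A')\le s+C\,\frac{\Psi_{\mathcal A}(m/d)+\log(1/\delta)}m.
$$

*If $\Psi_{\mathcal A}(1/s)=\log(e|\mathcal A|)$, we may take $A'=A$.*

*Proof.* The last claim follows from the uniform component of $v$. In the other case, let $i=\lceil\log_2(2/s)\rceil$ and choose $A'\in\mathcal A_i$ with $Q_m(A\triangle A')\le s/2$. The covering bound gives

$$
\log\frac1{v(A')}\le\log(2^{i+2}|\mathcal A_i|)\le Cd\log(e+1/s).
$$

Now apply relative deviations to the class of symmetric differences, whose growth function is at most $\Pi_{\mathcal A}^2$. ∎

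**Lemma A.3.** *With probability at least $1-3\delta$ over steps 1–2 of Algorithm 1, for every rule $(g,h)$ and all $s,s'\in(0,1]$ there is $(g',h')\in\mathcal R$ with*

$$
\log\frac1{w(g',h')}\le C\big(\Psi_{\mathcal G}(1/s)+\Psi_{\mathcal H}(1/s')\big),\tag{3}
$$

$$
P|g-g'|\le s+C\,\frac{\Psi_{\mathcal G}(N/d_{\mathcal G})+\log(1/\delta)}N,\tag{4}
$$

$$
P\big(g'|\ell_h-\ell_{h'}|\big)\le s'p_{g'}+C\,\frac{\Psi_{\mathcal H}(Np_{g'}/d_{\mathcal H})+\Psi_{\mathcal G}(1/s)+\log(1/\delta)}N.\tag{5}
$$

*If $\Psi_{\mathcal G}(1/s)=\log(e|\mathcal G|)$, we may take $g'=g$.*

*Proof.* Lemma A.2 applied to $S_1$ supplies $g'$ satisfying (4), the last claim, and $\log(1/v(g'))\le C\Psi_{\mathcal G}(1/s)$.

Condition on $S_1$. Fix any $g'$ in the support of $v$ and put $\delta'=\delta v(g')$. We claim that, with probability at least $1-2\delta'$, for all $h$ and $s'$ there is $h'$ with $\log(1/v_{g'}(h'))\le C\Psi_{\mathcal H}(1/s')$ and

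$$
P\big(g'|\ell_h-\ell_{h'}|\big)\le s'p_{g'}+C\,\frac{\Psi_{\mathcal H}(Np_{g'}/d_{\mathcal H})+\log(1/\delta')}N.
$$

If $Np_{g'}<8\log(1/\delta')$, take the single member of the coarsest cover. It has weight at least $1/4$, and the left side is at most $p_{g'}$.

Otherwise, by the Chernoff bound, the number $m$ of examples of $S_2$ in $g'$ is at least $Np_{g'}/2$, except with probability $\delta'$. Given $m$, the pairs $(z,t)$ are i.i.d. from $Q=P(\cdot\mid g')\times\mathrm{Unif}[0,1]$, and

$$
Q(A_h\triangle A_{h'})=P\big(g'|\ell_h-\ell_{h'}|\big)/p_{g'}.
$$

Lemma A.2 with confidence parameter $\delta'$ proves the claim, because $\Psi_{\mathcal H}(t)$ is nondecreasing and $\Psi_{\mathcal H}(t)/t$ is nonincreasing.

A union bound over $g'$ costs at most $2\delta$. Substituting the bound on $\log(1/v(g'))$ gives (3) and (5). ∎

## B Proof of Theorem 3.1

Let $\pi$ be the sampling distribution. Fix a rule $r$ and write $q=q_{f,r}$. For every $S$,

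$$
\sum_f\pi(f)\,e^{\eta Sq_{f,r}}=e^{2\lambda}\sum_f\pi(r\triangleright f)\le e^{2\lambda}.
$$

So $Sq\le3\lambda/\eta$, except with probability $e^{-\lambda}$.

Replacing an example changes each unnormalized weight, and their sum, by a factor of at most $e^\eta$. Hence $f$ is $2\eta$-stable. By Lemma A.1 and $|q|\le1$, except with a further probability $e^{-\lambda}$,

$$
nPq\le3\lambda/\eta+12\eta n+\lambda/\eta=16\eta n.
$$

The union bound over rules costs $\delta/3$, and (1) gives the risk bound.

The lists of length at least $m$ have total unnormalized weight at most

$$
\sum_{j\ge m}\big(|\mathcal G||\mathcal H|e^{-2\lambda}\big)^j\le2e^{-\lambda m}.
$$

The empty list has weight at least $e^{-\eta n}=e^{-\lambda/\eta}$. Taking $m=\lceil1/\eta\rceil+1$ shows that the length bound fails with probability at most $2e^{-\lambda}\le\delta/3$. ∎

## C Proof of Lemma 3.5 and Theorem 3.6

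**Proof of Lemma 3.5.** Since $\mu(r\triangleright f)=w(r)\mu(f)$, we have

$$
\pi_k(f\mid u)\,e^{\eta_kX}=\frac{\pi_k(r\triangleright f\mid u')}{w(r)}.
$$

Sum over $f$, using that $f\mapsto r\triangleright f$ is injective on sequences of rules. ∎

**Lemma C.1.** *For fixed weights $w$, the tuple $(f_1,\dots,f_k)$ is $8\eta_k$-stable as a function of $S$.*

*Proof.* Replace one example. Then $F_K$ changes by at most $1$, and the penalty in $U_j$ changes by at most $60\eta_j$, uniformly in the arguments. A uniform change of at most $t$ in $U_j$ changes $F_{j-1}$ by at most $t$. By downward induction, each $U_j$ and $F_{j-1}$ changes by at most

$$
1+60\sum_{i=1}^K\eta_i\le1+\frac{120}{128}<2.
$$

Thus $\log\pi_j(f\mid u)$ changes by at most $4\eta_j$. Finally, $\sum_{j\le k}4\eta_j\le8\eta_k$. ∎

**Proof of Theorem 3.6.** Introduce a null rule $\bot$ with $\bot\triangleright f=f$ and $q_{f,\bot}=0$. For the union bound only, set $w(\bot)=1/2$.

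*Step 1: a good event.* For each level $k$, each $r'\in\mathcal R\cup\{\bot\}$ and each $r\in\mathcal R$, put

$$
\lambda=\log\frac{15}{\delta\,w(r')w(r)}+|k-\kappa(r)|,\qquad \phi=q_{f_k,r}-q_{f_{k-1},r'}.
$$

Let $X$ be as in Lemma 3.5, with $u=f_{k-1}$, $u'=r'\triangleright f_{k-1}$ and $f=f_k$. Consider the five inequalities

$$
X\le2\lambda/\eta_k,\tag{6}
$$

$$
NP\psi\le S\psi+12\eta_kS|\phi|+\lambda/\eta_k\qquad\text{for }\psi\in\{\phi,\ |\phi|,\ -|\phi|\},\tag{7}
$$

$$
S\rho(r',r)\le2NP\rho(r',r)+\lambda\qquad\text{if }r'\ne\bot.\tag{8}
$$

Each fails with probability at most $e^{-\lambda}$. For (6), use Lemma 3.5 conditionally on $S$ and $f_{k-1}$, Markov's inequality, and $1/w(r)\le e^\lambda$. For (7), use Lemmas A.1 and C.1. For (8), use $Pe^\rho\le e^{2P\rho}$ and Markov's inequality.

For any real $t$ we have $\sum_{k\in\mathbb Z}e^{-|k-t|}\le3$. The total failure probability over all $(k,r',r)$ is therefore at most $\delta$. Assume from now on that none of the inequalities fails.

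Fix $a$ and $r_a,\dots,r_K$, and set $r_{a-1}=\bot$. Write $\lambda_k,\phi_k,X_k$ for the quantities attached to $(k,r_{k-1},r_k)$. Write $q_k=q_{f_k,r_k}$, and $\rho_k=\rho(r_{k-1},r_k)$ for $k>a$. Then $\phi_a=q_a$ and $q=q_K=\sum_{k\ge a}\phi_k$. Define

$$
W=\eta_aS|q_a|,\qquad V=\sum_{k>a}\eta_kS|\phi_k|,\qquad D=\sum_{k>a}\eta_kS\rho_k,\qquad T=\sum_{k\ge a}\frac{\lambda_k}{\eta_k}.
$$

*Step 2: the empirical gain.* Put

$$
\Delta_k=F_k(f_k)-F_k(r_k\triangleright f_k),\qquad
\alpha_k=|\ell_{f_k}-\ell_{f_{k-1}}|,\qquad
\alpha'_k=|\ell_{r_k\triangleright f_k}-\ell_{r_{k-1}\triangleright f_{k-1}}|.
$$

By definition,

$$
X_k=\Delta_k-\Delta_{k-1}+60\eta_kS(\alpha_k-\alpha'_k),\qquad \Delta_{a-1}=0,\qquad\Delta_K=Sq.
$$

The triangle inequality gives $\alpha_a-\alpha'_a\ge-|q_a|$. For $k>a$ we claim that, pointwise,

$$
\alpha_k-\alpha'_k\ge|\phi_k|-2\rho_k.
$$

If $x$ lies in neither of the groups of $r_{k-1}$ and $r_k$, both sides vanish. If it lies in both, then $\alpha'_k=\rho_k$. If it lies in exactly one, then $\alpha'_k\le1=\rho_k$. In the last two cases the claim follows from $|\phi_k|\le\alpha_k+\alpha'_k$.

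Summing (6) over $k\ge a$ now gives

$$
Sq\le60W-60V+120D+2T.\tag{9}
$$

*Step 3: the expected gain.* Summing (7) with $\psi=\phi_k$ gives $NPq\le Sq+12W+12V+T$. Combined with (9), this is

$$
NPq\le72W-48V+120D+3T.\tag{10}
$$

It remains to bound $W$. Apply (7) with $\psi=-|\phi_a|$, then the inequality $|q_a|\le|q|+\sum_{k>a}|\phi_k|$, and then (7) with $\psi=|\phi_k|$. Since $12\eta_k\le3/32$, we obtain

$$
\frac{29}{32}S|q_a|\le NP|q_a|+\frac{\lambda_a}{\eta_a}\le NP|q|+\frac{35}{32}\sum_{k>a}S|\phi_k|+T.
$$

Multiply by $32\eta_a/29$, and use $\eta_a\le\eta_k/2$ for $k>a$ and $35/58<2/3$. This gives

$$
W\le2\eta_aNP|q|+\tfrac23V+T.
$$

When this is substituted into (10), the terms in $V$ cancel:

$$
NPq\le144\,\eta_aNP|q|+120D+75T.
$$

By (8), $D\le2N\sum_{k>a}\eta_kP\rho_k+T$. In $T$, the term $\log(1/w(r_{k-1}))/\eta_k$ for $k>a$ can be charged to level $k-1$, since $\eta_k\ge\eta_{k-1}$. Hence

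$$
T\le C\sum_{k\ge a}\frac{\log\frac1{\delta w(r_k)}+|k-\kappa(r_k)|}{\eta_k}.
$$

Dividing by $N$ completes the proof. ∎

## D Proof of Theorems 3.2 and 3.4

The weights $w$ are independent of $S$, so Theorem 3.6 applies conditionally on them. Each proof below intersects a constant number of events of probability $1-O(\delta)$. Rescaling $\delta$ changes only the constant $C$. We also use $n/5\le N\le n$.

**Proof of Theorem 3.2.** Work on the events of Lemma A.3 and Theorem 3.6, with

$$
\kappa(g',h')=K-\tfrac12\log_2(Np_{g'}),
$$

and $\kappa(g',h')=0$ if $p_{g'}=0$. Fix a rule $r=(g,h)$. Write $p=p_g$, $\Lambda=\Lambda_g$ and $\epsilon=\sqrt{\Lambda/(Np)}$. We first show that $Pq_{f,r}\le Cp\epsilon$. Since $Pq_{f,r}\le p$, we may assume $\epsilon\le c_0$ for a small universal constant $c_0\le1/2$.

*Step 1: two entropy estimates.* The inequality $\log(e+t)\le1+\sqrt t$ gives

$$
\Psi_{\mathcal H}(2Np/d_{\mathcal H})\le d_{\mathcal H}+\sqrt{2d_{\mathcal H}Np}\le CNp\epsilon.\tag{11}
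$$

Next, for every $m\ge1$ and with no assumption on $\epsilon$,

$$
\Psi_{\mathcal G}(m/d_{\mathcal G})\le2\Lambda+\sqrt{\Lambda mp}.\tag{12}
$$

This is immediate if $\Psi_{\mathcal G}(1/p)=\log(e|\mathcal G|)$. Otherwise $d_{\mathcal G}\log(e+1/p)\le\Lambda$, and (12) follows from

$$
\log(e+m/d_{\mathcal G})\le\log(1/p)+\log(e+mp/d_{\mathcal G})\le\log(1/p)+1+\sqrt{mp/d_{\mathcal G}}.
$$

In particular, $\Psi_{\mathcal G}(N/d_{\mathcal G})\le CNp\epsilon$.

*Step 2: approximating the rule.* Let $b=\lceil\log_2(1/\epsilon)\rceil$ and $J=\lceil b/2\rceil$, so that $1/\epsilon\le4^J\le4/\epsilon$. For $0\le j\le J$, let $r^j=(g^j,h^j)$ be given by Lemma A.3 with $s=4^{-j-1}p$ and $s'=4^{-j}$. Both $\Psi_{\mathcal G}(1/s)$ and $\Psi_{\mathcal H}(1/s')$ are at most $C(j+1)\Lambda$. So (3) gives

$$
\log\frac1{\delta w(r^j)}\le C(j+1)\Lambda.\tag{13}
$$

By (4) and (12), $P|g-g^j|\le4^{-j-1}p+Cp\epsilon$. For small enough $c_0$, this implies $p/2\le p_{g^j}\le2p$. Then (5) and (11) give

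$$
P\big(g^j|\ell_h-\ell_{h^j}|\big)\le2\cdot4^{-j}p+Cp\epsilon+C(j+1)p\epsilon^2.
$$

For $j\le J$ we have $(j+1)\epsilon\le4^j\epsilon\le4$. Therefore

$$
P\rho(r,r^j)\le C4^{-j}p\qquad(0\le j\le J).\tag{14}
$$

*Step 3: the chain.* Set $a=K-b$. Since $1/\epsilon\le\sqrt N$, we have $a\ge1$. Also $\epsilon/256\le\eta_a\le\epsilon/128$. Put $r_{a+j}=r^{\min\{j,J\}}$ for $0\le j\le b$, so that $r_K=r^J$.

The number $b$ is within $1$ of $\frac12\log_2(Np/\Lambda)$, and every group in the chain has mass in $[p/2,2p]$. Hence

$$
|a+j-\kappa(r_{a+j})|\le j+\tfrac12\log_2\Lambda+2\le C(j+1)\Lambda.
$$

By (14) and the triangle inequality, $P\rho(r_{a+j-1},r_{a+j})\le C4^{-j}p$ for $1\le j\le J$. For $j>J$ this distance is zero. Finally, $P|q_{f,r^J}|\le p_{g^J}\le2p$. Theorem 3.6 and (13) now yield

$$
Pq_{f,r^J}\le C\epsilon p+C\sum_{j\ge1}2^j\epsilon\,4^{-j}p+C\sum_{j\ge0}\frac{(j+1)\Lambda}{2^j\epsilon N}\le Cp\epsilon.
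$$

By (2) and (14), replacing $r^J$ with $r$ adds at most $C4^{-J}p\le Cp\epsilon$. The rule $r$ was arbitrary, so (1) gives

$$
\mathcal E_g(f)\le C\min\Big\{1,\sqrt{\Lambda_g/(np_g)}\Big\}\le C\sqrt{\frac{\Lambda_g}{np_g+\Lambda_g}}\qquad\text{for all }g.
$$

*Step 4: empirical group sizes.* Apply relative deviations to $\mathcal G$ on the full sample, and use (12) with $m=n$. With probability at least $1-\delta$, every $g$ satisfies

$$
n_g\le2np_g+C\big(\Psi_{\mathcal G}(n/d_{\mathcal G})+\log(1/\delta)\big)\le C(np_g+\Lambda_g).
$$

So $\max\{n_g,np_g\}\le C(np_g+\Lambda_g)$, and the theorem follows. ∎

**Proof of Theorem 3.4.** Fix numbers $\theta_g\in(0,1/2]$ for $g\in\mathcal G$. They may depend on $P$ but not on the data. Write $\zeta_g=\Gamma/(np_g)$. We claim that, with probability $1-O(\delta)$, all $g$ and $h$ satisfy

$$
L(f\mid g)-L(h\mid g)\le\theta_g\,\mathbb E\big[\,|\ell_f-\ell_h|\mid g\,\big]+C\zeta_g/\theta_g.\tag{15}
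$$

Let $a(g)$ be the largest level with $144\eta_{a(g)}\le\theta_g$. If there is none, then $\theta_g<1/N$ and (15) is trivial for $g$; in that case set $a(g)=1$. Otherwise $a(g)<K$, because $144\eta_K>1$, and so $\eta_{a(g)}>\theta_g/288$. Work on the events of Lemma A.3 and Theorem 3.6 with $\kappa(g',h')=a(g')$.

Given $r=(g,h)$ in the nontrivial case, take $r'=(g',h')$ from Lemma A.3 with $s=s'=1/n$. Then

$$
\log\frac1{\delta w(r')}\le C\Gamma,\qquad P\rho(r,r')\le C\Gamma/N.
$$

Either $g'=g$, or $\Gamma\ge\log(e+n)\ge cK$. In both cases $|a(g)-\kappa(r')|\le C\Gamma$. Apply Theorem 3.6 to the constant chain $r_{a(g)}=\dots=r_K=r'$. This gives

$$
Pq_{f,r'}\le\theta_gP|q_{f,r'}|+\frac{C\Gamma}{\theta_gN}.
$$

Use (2) to replace $r'$ by $r$ on both sides, and divide by $p_g$. This proves (15).

For (a), use $|\ell_f-\ell_h|\le(\ell_f-\ell_h)+2\ell_h$ in (15), rearrange, and let $L(h\mid g)$ tend to $L_g^*$. The result is

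$$
\mathcal E_g(f)\le4\theta_gL_g^*+C\zeta_g/\theta_g.
$$

Choose $\theta_g=\min\{1/2,\sqrt{\zeta_g/L_g^*}\}$, with $\theta_g=1/2$ if $L_g^*=0$.

For (b), put $t_g=(B_g\zeta_g)^{1/(2-\beta_g)}$. We may assume $t_g<1$. Apply (15) a second time, with $h=h_g$ and $\theta_g=t_g^{1-\beta_g}/(2B_g)$; for all other groups take $\theta_g=1/2$. If $\mathcal E_g(f)\le t_g$, there is nothing to prove. Otherwise the first term on the right of (15) is at most

$$
\tfrac12t_g^{1-\beta_g}\mathcal E_g(f)^{\beta_g}\le\tfrac12\mathcal E_g(f).
$$

Hence $\mathcal E_g(f)\le CB_g\zeta_g/t_g^{1-\beta_g}=Ct_g$. ∎

## E Proof of Theorem 4.1

It suffices to prove the bound separately for each of the three terms, and then use the construction for the largest.

**A common experiment.** Draw independent uniform bits $\sigma_1,\dots,\sigma_m$. At a point $x\in\{1,\dots,m\}$, let the label equal $\sigma_x$ with probability $(1+\gamma)/2$, where $0<\gamma\le1/2$. Call $x$ *wrong* if the returned predictor outputs $1-\sigma_x$ there with probability at least $1/2$. At a wrong point, the conditional risk exceeds the Bayes risk by at least $\gamma/2$. We bound failure probabilities on average over $\sigma$, so each bound also holds for some fixed $\sigma$.

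Let $n_x$ be the number of examples at $x$. Given the sample and the learner's random bits, the $\sigma_x$ are independent. The point $x$ is then wrong with probability at least $b_x$, the smaller of the two posterior probabilities of $\sigma_x$. Each $b_x$ depends only on the labels at $x$, so the $b_x$ are independent given the counts. Let $Q_0,Q_1$ be the two possible laws of those labels. By Cauchy–Schwarz,

$$
\mathbb E[b_x\mid n_x]=\tfrac12\sum\min\{Q_0,Q_1\}\ge\tfrac14\Big(\sum\sqrt{Q_0Q_1}\Big)^2=\tfrac14(1-\gamma^2)^{n_x}\ge\tfrac14e^{-2\gamma^2n_x}.
$$

Given the counts, the number of wrong points therefore stochastically dominates a sum $Y$ of independent Bernoulli variables with means $\frac14e^{-2\gamma^2n_x}$. Let $\nu=\mathbb EY$. The Paley–Zygmund inequality gives

$$
\Pr[Y\ge\nu/2]\ge\frac{\nu}{4(1+\nu)}.\tag{16}
$$

**The group term.** Let $d=d_{\mathcal G}$, and let $x$ be uniform on $m=dM$ points. Let $\mathcal G$ consist of the nonempty sets of at most $d$ points, and let $\mathcal H$ consist of the two constants. Then $|\mathcal G|\le(eM)^d$, and the groups are disjoint if $d=1$. Take

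$$
\gamma^2=\min\Big\{\frac14,\ \frac{d\log(2M)}{4np}\Big\}.
$$

At least $m/2$ points have $n_x\le2n/m$, so $\nu\ge(m/2)/(8M)=d/16$. By (16), with probability at least $1/68$, at least $d/32$ points are wrong. Some $\lceil d/64\rceil$ of them share the same bit $\sigma_x$. They form a group of mass in $[p/64,p]$ on which a constant is Bayes optimal. The excess risk on this group is at least $\gamma/2$. Since $\log(2M)\ge\frac12\log(e/p)$, this is the required bound.

**The hypothesis term.** Let $m=d_{\mathcal H}$, and give each of the $m$ points mass $p/m$. Put the remaining mass on one extra point with label $0$. The only group is $g=\{1,\dots,m\}$, and $\mathcal H$ consists of all binary functions that vanish at the extra point. Take $\gamma^2=\min\{1/4,\ m/(8np)\}$.

With probability at least $1/2$ we have $n_g\le2np$. In that case at least $m/2$ points have $n_x\le4np/m$, so $\nu\ge m/(8e)\ge m/24$. By (16), with overall probability at least $1/200$, at least $m/48$ points are wrong. The Bayes classifier lies in $\mathcal H$, so $\mathcal E_g(f)\ge\gamma/96$.

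**The confidence term.** Use the previous construction with $m=1$ and

$$
\gamma^2=\min\Big\{\frac14,\ \frac{\log(1/(8\delta))}{4np}\Big\}.
$$

The single point of $g$ is wrong with probability at least $\frac12\cdot\frac14e^{-4\gamma^2np}\ge\delta$, and then $\mathcal E_g(f)\ge\gamma/2$. Finally, $\log(1/(8\delta))\ge\frac12\log(1/\delta)$ for $\delta\le1/200$. ∎
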